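# A sharp trade-off between message dimension and noise gain for anonymous shortest path protocols with application to biased min-consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the robustness of distributed shortest path computation depends on the number $m$ of real numbers in a message. Networks are undirected, with $n$ nodes and edge weights in $[\varepsilon,1]$, $0<\varepsilon\le 1/2$. Protocols are anonymous, meaning that they use neither node identifiers nor link labels, and have a steady state that respects this symmetry. Measured weights and messages carry bounded noise of any size. Let $\Gamma\ge1$ bound the gain from noise to the distance estimates, and let $L\ge 1$ bound the sensitivity of the steady-state messages to the weights. We prove that $L\Gamma\ge\varepsilon^{-1/m}/88$ whenever $n\ge 2m+5$. A multiscale biased min-consensus protocol, which uses $n$ and $\varepsilon$, attains $L\Gamma\le 3mn^2\varepsilon^{-1/m}$ and is exponentially input-to-state stable under bounded delays and asynchrony. Further, the least $m$ for which the whole state can be input-to-state stable with a gain independent of the weights lies between $n/2-2$ and $n-1$. For continuous protocols, the same range applies to weight-independent exponential convergence without noise.

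## 1 Introduction

We give matching lower and upper bounds, in their dependence on the smallest edge weight, for the noise gain of anonymous shortest path protocols. Existing stability results analyze one protocol at a time. Ours show which of their weaknesses are inherent to the problem, and how much communication removes them.

The basic protocol is biased min-consensus, or the adaptive Bellman–Ford algorithm (Zhang and Li, 2017; Mo, Dasgupta and Beal, 2019). Sources hold the value zero, and every other node iterates
$$\hat d_i(k+1)=\min_{j\in\mathcal N(i)}\{\hat d_j(k)+w_{ij}\}. \tag{1}$$
Mo, Yu, Hou and Dasgupta (2023) use a Razumikhin-type small gain theorem to show that (1) is exponentially input-to-state stable (expISS) under delays, asynchrony, and noise that keeps the weights positive. Their constants depend on the weights and can deteriorate without limit as the smallest weight tends to zero.

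Some deterioration is real. Let two nodes at distance 1 from a source share an edge of weight $\varepsilon$. Started at zero, their estimates rise by $\varepsilon$ per step, which is known as the *rising value problem*. A transmission error of $-\varepsilon$ on that edge stops the rise altogether, so noise of size $\varepsilon$ sustains an error of size 1.

Several remedies have been proposed. Beal et al. (2008) force unsupported estimates upward. Mo, Dasgupta and Beal (2021) combine such forcing with a dead zone, and observe a trade-off between speed and robustness. For the related task of agreeing on a minimum, Bin and Parisini (2020) obtain uniform global stability in fixed dimension by giving up exactness. Deplano, Franceschelli and Giua (2020) keep exactness by sending a vector whose length grows with the diameter. This suggests the question that motivates us: can a better protocol, sending a few more numbers than (1), be input-to-state stable (ISS) with constants that do not depend on the weights?

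For anonymous protocols it cannot. We consider protocols with a steady state that send $m$ numbers per message, on networks with $n\ge 2m+5$ nodes and weights in $[\varepsilon,1]$. Noise is not required to be smaller than $\varepsilon$. We prove the following.

1. The best product of noise gain and message sensitivity is of order $\varepsilon^{-1/m}$, up to factors polynomial in $n$ (Theorem 5). The lower bound allows discontinuous updates, any finite amount of private memory, and knowledge of $n$ and $\varepsilon$.
2. No such protocol has an ISS gain independent of the weights, and no continuous one converges exponentially with constants independent of the weights (Theorem 2). Both become possible with $m=n-1$ (Theorem 4).
3. For nonexpansive protocols such as (1), the best product of halving time and message sensitivity is also of order $\varepsilon^{-1/m}$ (Corollary 1).

To our knowledge, no bound of this kind was available. Known lower bounds concern, for example, the speed of averaging with scalar states (Olshevsky and Tsitsiklis, 2010), computability in anonymous networks (Angluin, 1980; Hendrickx, Olshevsky and Tsitsiklis, 2010), and the number of rounds needed for shortest paths with short noiseless messages (Chechik and Mukhtar, 2019).

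Several of our ingredients are classical. Counting transmitted real numbers follows Abelson (1980), and the use of symmetry follows Angluin (1980). Reconnecting edges that carry equal information is standard for proof labeling schemes (Korman, Kutten and Peleg, 2010). Our protocol adapts the idea of weight scaling (Gabow, 1985). The main new ingredient is a family of networks on $2m+5$ nodes in which a single coincidence of messages, supplied by the Borsuk–Ulam theorem, forces $m+1$ successive constraints.

Section 1.1 fixes the model. Section 2 proves the lower bounds and Section 3 gives protocols that attain them. Section 4 works through an example, and Section 5 lists open questions. Lemmas are proved in the Appendix.

### 1.1 Notations and Definitions

We write $|\cdot|$ for the $\ell_\infty$ norm, $\|u\|=\sup_k|u(k)|$, $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Throughout, $m\ge1$ and $h=n-1$.

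A *network* $\mathcal G$ is a connected simple undirected graph with a nonempty set $S$ of sources and weights $w_{ij}=w_{ji}$. Node $i$ has neighbor set $\mathcal N(i)$ and distance $d_i$ from $S$. The class $\mathbb G(n,\varepsilon)$ consists of all networks with $n$ nodes and weights in $[\varepsilon,1]$. Isomorphisms of networks preserve sources and weights.

**Definition 1.** In a *protocol of dimension $m$*, node $i$ has a state $z_i=(c_i,(c_{ij})_{j\in\mathcal N(i)})$, whose components are real vectors of any finite dimension. One entry of $c_i$ is the estimate $\hat d_i$. The message $y_{ij}\in\mathbb R^m$ from $i$ to $j$ consists of $m$ entries of $c_{ij}$. The update is
$$z_i(k+1)=f_i\Big(z_i(k),\big(y_{ji}(k)+v_{ij}(k),\;w_{ij}+u_{ij}(k)\big)_{j\in\mathcal N(i)}\Big), \tag{2}$$
where $u$ is the weight noise and $v$ is the channel noise.

All protocols in this paper satisfy the following assumption.

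**Assumption 1 (anonymity).** The map $f_i$ depends on $i$ only through its degree and whether it is a source. Relabeling the neighbors in its arguments relabels the components $c_{ij}$ of its value in the same way and leaves $c_i$ unchanged.

The maps may be designed for given $n$ and $\varepsilon$. Broadcast protocols are the case in which $y_{ij}$ does not depend on $j$. Delays are introduced in Section 3; omitting them here only strengthens the lower bounds.

**Definition 2** (cf. Jiang and Wang, 2001). A protocol is *ISS on $\mathcal G$ with gain* $\gamma\in\mathcal K$ if there are a state $z^*$, whose estimates equal the distances, and $\beta\in\mathcal{KL}$ such that every trajectory obeys
$$|z(k)-z^*|\le\beta(|z(0)-z^*|,k)+\gamma(\|u\|+\|v\|). \tag{3}$$
It is *expISS* if one can take $\beta(r,k)=p\rho^kr$ with $\rho\in[0,1)$.

The effect of channel noise on the estimates can be reduced by amplifying the messages. A lower bound must therefore involve the scale of the messages as well. The next definition separates the two quantities and refers only to fixed points.

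**Definition 3.** Let $\lambda:\mathbb R_+\to\mathbb R_+$ and $\gamma:\mathbb R_+\to[0,\infty]$ be nondecreasing, with $\lim_{s\to0}\lambda(s)=0$ and $\gamma(0)=0$. A protocol has *sensitivity* $\lambda$ and *noise gain* $\gamma$ on $\mathbb G(n,\varepsilon)$ if the following hold on that class.

a) Each network is assigned a noise-free fixed point $z^*(\mathcal G)$, its *steady state*, and isomorphisms carry steady states to steady states.

b) If $\mathcal G$ and $\mathcal G'$ differ only in their weights $w$ and $w'$, their steady-state messages obey $|y^*(\mathcal G)-y^*(\mathcal G')|\le\lambda(|w-w'|)$.

c) Every fixed point of (2) under constant noise $(u,v)$ obeys $|\hat d-d|\le\gamma(|u|+|v|)$.

If $\lambda(s)=Ls$ and $\gamma(s)=\Gamma s$, we speak of sensitivity $L$ and noise gain $\Gamma$.

**Lemma 1.** *A protocol that is ISS with the same gain $\gamma$ on every network of $\mathbb G(n,\varepsilon)$ has sensitivity $\gamma$ and noise gain $\gamma$ there. The function $\beta$ may depend on the network.*

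## 2 Lower bounds on noise gain and message dimension

We first construct the networks on which protocols are tested. We then bound the noise gain and deduce that weight-independent stability needs long messages.

### 2.1 A family of networks

Let $n\ge2m+5$, $0\le\varepsilon\le1/2$, and $\theta=(s_0,\dots,s_m)\in\mathbb R^{m+1}$ with $\sum_l|s_l|\le1/2$. Put $s_{m+1}=0$ and
$$P_l=\sum_{i=0}^l s_i^+,\qquad Q_l=\sum_{i=0}^l s_i^-,\qquad P_{-1}=Q_{-1}=0.$$

The network $\mathcal G_\theta$ has two nodes $a_l,b_l$ at each *level* $l=0,\dots,m+1$. Its only source is $o=a_{-1}=b_{-1}$, at level $-1$. For all $-1\le i<l\le m+1$ it has the edges
$$\{a_l,b_i\}\text{ of weight }\varepsilon+P_l-P_i,\qquad \{b_l,a_i\}\text{ of weight }\varepsilon+Q_l-Q_i. \tag{4}$$
Any remaining nodes are attached to $o$ by edges of weight 1. Thus $\mathcal G_\theta\in\mathbb G(n,\varepsilon)$.

For $0\le j\le m$ define
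$$\theta^j=(s_0,\dots,s_j,0,\dots,0),\qquad \mathcal A_j=\{a_l:l\ge j\},\qquad \mathcal B_j=\{b_l:l\ge j\},$$
and for $-1\le j\le m$ put $\sigma_j=\sum_{l>j}|s_l|$. Three properties follow directly from (4).

**(P1)** Exchanging $a_l$ and $b_l$ for every $l$ is an isomorphism from $\mathcal G_\theta$ to $\mathcal G_{-\theta}$.

**(P2)** The weights are continuous in $\theta$. Those of $\mathcal G_\theta$ and $\mathcal G_{\theta^j}$ differ by at most $\sigma_j$.

**(P3)** In $\mathcal G_{\theta^j}$, all edges between $\mathcal A_j$ and $\mathcal B_j$ have weight $\varepsilon$. Every permutation of the levels $j,\dots,m+1$, applied to the $a$'s and $b$'s together, is an automorphism.

Now reconnect the upper levels of $\mathcal G_{\theta^j}$. For all $j\le l<l'\le m+1$, replace the edges $\{a_l,b_{l'}\}$ and $\{b_l,a_{l'}\}$ by $\{a_l,a_{l'}\}$ and $\{b_l,b_{l'}\}$, again of weight $\varepsilon$. Call the result $\mathcal H_j$. It belongs to $\mathbb G(n,\varepsilon)$, and every node has the same degree as before. Its distances reveal $s_j$.

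**Lemma 2.** *In $\mathcal H_j$, the distance of each node of $\mathcal A_j$ lies in $[s_j^++\varepsilon,\;s_j^++(j+1)\varepsilon]$. The distance of each node of $\mathcal B_j$ lies in $[s_j^-+\varepsilon,\;s_j^-+(j+1)\varepsilon]$.*

### 2.2 The lower bound on the noise gain

We use the Borsuk–Ulam theorem (Matoušek, 2003): a continuous map from a sphere centered at the origin of $\mathbb R^{m+1}$ into $\mathbb R^m$ takes the same value at some pair $\theta,-\theta$. By radial projection, the sphere may be taken in any norm.

**Theorem 1.** *Let $n\ge2m+5$ and $0\le\varepsilon\le1/2$. Suppose an anonymous protocol of dimension $m$ has sensitivity $\lambda$ and noise gain $\gamma$ on $\mathbb G(n,\varepsilon)$. Define*
$$\Phi(\sigma)=\sigma+(m+1)\varepsilon+2\gamma\big(\sigma+4\lambda(\sigma)\big),\qquad\Phi(\infty)=\infty.$$
*Then the $(m+1)$-fold iterate of $\Phi$ obeys*
$$\Phi^{m+1}(0)\ge 1/2. \tag{5}$$
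*In particular, if $\varepsilon>0$ and the protocol has sensitivity $L\ge1$ and noise gain $\Gamma\ge1$, then*
$$L\Gamma\ge\varepsilon^{-1/m}/88. \tag{6}$$

*Proof.* Write $y_\theta(i,i')$ for the steady-state message from $i$ to $i'$ in $\mathcal G_\theta$. By Definition 3b), the map $\theta\mapsto y_\theta(a_m,b_{m+1})$ is continuous on the sphere $\sum_l|s_l|=1/2$. It therefore agrees at some pair $\theta,-\theta$. Fix this $\theta$. By (P1) and Definition 3a),
$$y_\theta(a_m,b_{m+1})=y_{-\theta}(a_m,b_{m+1})=y_\theta(b_m,a_{m+1})=:Y. \tag{7}$$
We bound $|s_j|$ in terms of $\sigma_j$ for each $j\in\{0,\dots,m\}$.

*Messages between $\mathcal A_j$ and $\mathcal B_j$ are nearly equal.* The automorphisms in (P3) act transitively on the edges between these sets. Hence in $\mathcal G_{\theta^j}$ all steady-state messages from $\mathcal A_j$ to $\mathcal B_j$ coincide. By (P2), passing to $\mathcal G_\theta$ changes each by at most $\lambda(\sigma_j)$. So in $\mathcal G_\theta$ they all lie within $2\lambda(\sigma_j)$ of $Y$. By (7), the same holds for the messages from $\mathcal B_j$ to $\mathcal A_j$. Any two of these messages, in either direction, differ by at most $4\lambda(\sigma_j)$.

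*The steady state of $\mathcal G_\theta$ is a noisy fixed point on $\mathcal H_j$.* Give each node of $\mathcal H_j$ its state from $z^*(\mathcal G_\theta)$. For distinct $l,l'\ge j$, the component that $a_l$ kept for $b_{l'}$ is now used for $a_{l'}$. Likewise, the component that $b_l$ kept for $a_{l'}$ is now used for $b_{l'}$.

Choose constant $u$ so that each node measures, on each link, the weight of the corresponding link of $\mathcal G_\theta$. By (P2) and (P3), $|u|\le\sigma_j$.

On its new link to $a_{l'}$, node $a_l$ is sent $y_\theta(a_{l'},b_l)$ in place of $y_\theta(b_{l'},a_l)$. Let the channel noise cancel this difference, do the same for $b_l$, and put $v=0$ on all other links. Then $|v|\le4\lambda(\sigma_j)$.

Every map $f_i$ now has the same arguments as at the steady state of $\mathcal G_\theta$, up to relabeling. So the state is a fixed point on $\mathcal H_j$ under this noise.

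*Comparison of distances.* By Definition 3c) with zero noise, the estimates in this state are the distances in $\mathcal G_\theta$. There $a_m$ and $b_{m+1}$ share an edge of weight $\varepsilon$, so their estimates differ by at most $\varepsilon$. By Lemma 2, their distances in $\mathcal H_j$ differ by at least $|s_j|-j\varepsilon$. Definition 3c) on $\mathcal H_j$ gives
$$|s_j|\le(j+1)\varepsilon+2\gamma\big(\sigma_j+4\lambda(\sigma_j)\big). \tag{8}$$
Hence $\sigma_{j-1}=\sigma_j+|s_j|\le\Phi(\sigma_j)$. Since $\sigma_m=0$, $\sigma_{-1}=1/2$ and $\Phi$ is nondecreasing, (5) follows.

In the linear case, $\Phi(\sigma)\le K\sigma+(m+1)\varepsilon$ with $K=11L\Gamma$. Thus
$$\tfrac12\le(m+1)\varepsilon(1+K+\dots+K^m)\le2(m+1)\varepsilon K^m.$$
As $4(m+1)\le8^m$, we obtain $K\ge\varepsilon^{-1/m}/8$, which is (6). ∎

**Remark 1.** In this proof the measured weights stay in $[\varepsilon,1]$, but the channel noise may exceed $\varepsilon$. Only fixed points are used, so the argument also applies to equilibria of continuous time protocols. It does not cover protocols whose messages never settle, such as those that cycle through a list of values.

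### 2.3 Stability with constants independent of the weights

The second part of the next theorem involves no noise and addresses the rising value problem directly.

**Theorem 2.** *Let $n\ge2m+5$ and consider anonymous protocols of dimension $m$.*

*a) For every $\gamma\in\mathcal K$ there is $\varepsilon>0$ such that no protocol is ISS with gain $\gamma$ on all of $\mathbb G(n,\varepsilon)$.*

*b) Suppose the maps $f_i$ are defined and continuous for all real arguments. Then there are no $p\ge1$ and $\rho\in[0,1)$ with the following property: every $n$-node network with weights in $(0,1]$ has a state $z^*$ with correct estimates such that all noise-free trajectories obey*
$$|z(k)-z^*|\le p\rho^k|z(0)-z^*|. \tag{9}$$

*Proof.* a) By Lemma 1, such a protocol would satisfy (5) with $\lambda=\gamma$. But $\Phi^{m+1}(0)$ is then a continuous function of $\varepsilon$ that vanishes at $\varepsilon=0$.

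b) Suppose (9) holds. Fix a graph with edge set $E$ and a source set. Let $F_w$ be the noise-free update for weights $w\in[0,1]^E$, and choose $T$ with $p\rho^T\le1/2$. For positive $w$, taking $z(0)=0$ in (9) gives $|z^*(w)|\le2|F_w^T(0)|$. By compactness, these states are uniformly bounded.

Let positive weights $w_r$ tend to any $w\in[0,1]^E$, and let $\bar z$ be a limit point of $z^*(w_r)$. Passing to the limit shows that (9) holds for $F_w$ with $z^*=\bar z$. So $\bar z$ is the unique fixed point of $F_w$. Its estimates are correct because distances are continuous in the weights. This defines $z^*$ on $[0,1]^E$, still bounded and still satisfying (9). Repeating the argument for arbitrary convergent sequences in $[0,1]^E$ shows that $z^*$ is continuous.

There are finitely many graphs and source sets, so there is a common modulus of continuity $\lambda$. By uniqueness, isomorphisms preserve the fixed points. Definition 3 therefore holds on $\mathbb G(n,0)$ with this $\lambda$, with $\gamma(0)=0$, and with $\gamma(s)=\infty$ for $s>0$. Then $\Phi(0)=0$, contradicting (5). ∎

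**Remark 2.** The same obstruction applies to Razumikhin-type certificates. Suppose $z^*$ is a fixed point with correct estimates, $V(z)\ge\underline\alpha(|z-z^*|)$ with $\underline\alpha\in\mathcal K_\infty$, and
$$V(z(k+1))\le\kappa\max_{k-M\le t\le k}V(z(t))+\lambda_u(\|u\|+\|v\|),$$
with $\kappa<1$ and $\lambda_u\in\mathcal K$. Every fixed point under constant noise then lies within $\underline\alpha^{-1}\big(\lambda_u(|u|+|v|)/(1-\kappa)\big)$ of $z^*$. This is all that Lemma 1 uses. So for $n\ge2m+5$, the data $\underline\alpha,\kappa,\lambda_u$ cannot all be independent of the weights, however long the window $M$ is.

## 3 Application to biased min-consensus

We now show that extensions of (1) attain the bounds of Section 2, even under delays and asynchrony.

### 3.1 Preliminaries

We use the timing model of Mo, Yu, Hou and Dasgupta (2023).

**Assumption 2.** At each time $k\ge1$, a node either keeps its state or updates it using messages sent at times in $[k-1-\bar\tau,k-1]$. These times may differ between links. Each node updates at least once in any $\delta+1$ consecutive steps.

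The states at times $-\bar\tau,\dots,0$ are arbitrary and are called *initial*. Put $B=\delta+\bar\tau+1$. At time $k$, a node holds either an initial state, which is possible only if $k<B$, or an *updated* state, computed from messages sent at times in $[k-B,k-1]$.

Let $0<\varepsilon\le1/2$ and $q=\varepsilon^{1/m}$. For $l=1,\dots,m$ define
$$\operatorname{sat}_l(s)=\min\{1,\max\{s,q^l\}\},\qquad w^l_{ij}=\operatorname{sat}_l(w_{ij}).$$
Let $d^l$ be the distances for the weights $w^l$, so that $d^m=d$ on $\mathbb G(n,\varepsilon)$. Put $d_i^0=h$ for $i\notin S$.

A shortest path has at most $h$ edges, and $0\le w_{ij}^{l-1}-w_{ij}^l\le q^{l-1}$ for $l\ge2$. Together with $0\le d_i^1\le h$, this gives
$$d_i^l\le d_i^{l-1}\le d_i^l+hq^{l-1},\qquad i\notin S,\quad 1\le l\le m. \tag{10}$$

### 3.2 Algorithms

In the *multiscale protocol*, node $i$ stores and broadcasts $(x_i^1,\dots,x_i^m)$, and its estimate is $x_i^m$. An updating source sets all entries to zero. Any other updating node computes, for $l=1,\dots,m$ in this order,
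$$x_i^l\leftarrow\max\Big\{x_i^{l-1}-hq^{l-1},\;\min_{j\in\mathcal N(i)}\big[x_j^l+v_{ij}^l+\operatorname{sat}_l(w_{ij}+u_{ij})\big]\Big\}. \tag{11}$$
Here $x_i^0=h$, the entry $x_i^{l-1}$ is the one just computed, and the $x_j^l$ may be delayed.

Each scale runs (1) with weights of at least $q^l$. The preceding scale supplies a floor which, by (10), is within $hq^{l-1}$ of the correct value once that scale has settled. The ratio $h/q$ of these two quantities takes the place of $1/\varepsilon$. For $m=1$, the protocol is (1) with clipped weights and nonnegative estimates.

We also use the *hop-indexed protocol*. It stores all stages of the recursion of Bellman (1958), as Deplano, Franceschelli and Giua (2020) do for max-consensus. Node $i$ stores $(x_i^0,\dots,x_i^h)$, broadcasts the first $h$ entries, and has estimate $x_i^h$. Sources set all entries to zero, and other nodes set
$$x_i^0\leftarrow h,\qquad x_i^l\leftarrow\min_{j\in\mathcal N(i)}\big[x_j^{l-1}+v_{ij}^{l-1}+w_{ij}+u_{ij}\big],\quad 1\le l\le h. \tag{12}$$

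### 3.3 Stability analysis

Consider (11) on a network of $\mathbb G(n,\varepsilon)$. Put $x^*=(d^1,\dots,d^m)$ and $e_i^l=x_i^l-d_i^l$, with $e_i^0=0$. Let $E_0$ be the largest absolute error among the initial states. The next two lemmas treat overestimates and underestimates.

**Lemma 3.** *Suppose Assumption 2 holds, $u=0$ and $\|v\|\le\eta$. Then $e_i^l(k)\le E_0+mh\eta$ for all $i,l,k$. The term $E_0$ can be omitted when $k\ge(mh+1)B$.*

**Lemma 4.** *Under the same hypotheses, $e_i^l(k)\ge-E_0-3mh\eta/q$ for all $i,l,k$. The term $E_0$ can be omitted when $k\ge7mhB/q$.*

**Theorem 3.** *Suppose Assumption 2 holds and $0<\varepsilon\le1/2$. Put*
$$\Gamma_m=3mh\,\varepsilon^{-1/m},\qquad T_m=7mhB\,\varepsilon^{-1/m}.$$
*On every network of $\mathbb G(n,\varepsilon)$, for all initial states and all bounded noises, the multiscale protocol obeys*
$$|x(k)-x^*|\le E_0\mathbf 1_{\{k<T_m\}}+2h\|u\|+\Gamma_m\|v\|. \tag{13}$$
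*In particular it is expISS, with sensitivity $h$ and noise gain $\Gamma_m$.*

*Proof.* For $u=0$, (13) follows from Lemmas 3 and 4. Each $\operatorname{sat}_l$ is 1-Lipschitz and shortest paths have at most $h$ edges, so
$$|x^*(w)-x^*(w')|\le h|w-w'|. \tag{14}$$

For general $u$, put $\overline w_{ij}=\operatorname{sat}_m(w_{ij}+\|u\|)$ and $\underline w_{ij}=\operatorname{sat}_m(w_{ij}-\|u\|)$. These are symmetric weights in $[\varepsilon,1]$. The update (11) is nondecreasing in the received messages and the measured weights, and $\operatorname{sat}_l\circ\operatorname{sat}_m=\operatorname{sat}_l$. So the trajectory lies between the two trajectories with weights $\underline w$ and $\overline w$, no weight noise, and the same initial states, timing and channel noise.

By (14), their steady states are within $h\|u\|$ of $x^*$, and their initial errors are at most $E_0+h\|u\|$. Applying the case $u=0$ to both gives (13).

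Finally, $\mathbf 1_{\{k<T_m\}}\le2\cdot2^{-k/T_m}$ and $2h\le\Gamma_m$, which gives expISS and the noise gain. The sensitivity is (14). ∎

**Theorem 4.** *Under Assumption 2, on every $n$-node network with weights in $[0,1]$, the hop-indexed protocol has a steady state $x^*$ with correct estimates. With $E_0$ the largest initial deviation from $x^*$,*
$$|x(k)-x^*|\le E_0\mathbf 1_{\{k<nB\}}+h(\|u\|+\|v\|). \tag{15}$$

*Proof.* Without noise, (12) determines a unique fixed point by induction on $l$. Unrolling the recursion shows that $x_i^{*h}$ is the least cost of a walk from $i$ that stops at its first source or after $h$ edges. The cost is the length of the walk, plus $h$ if it does not end at a source. A shortest path is such a walk and $d_i\le h$, so $x_i^{*h}=d_i$.

An updated entry has zero error if $l=0$ or $i\in S$. Otherwise its absolute error exceeds that of some neighbor's entry $l-1$, at the time of sending, by at most $\|u\|+\|v\|$. Tracing back at most $h$ times reaches an entry with zero error or an initial state. The latter is impossible when $k\ge(h+1)B$. ∎

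### 3.4 Optimality of the bounds

We can now state the trade-off in full.

**Theorem 5.** *Consider anonymous protocols.*

*a) Let $n\ge2m+5$, $0<\varepsilon\le1/2$, $L\ge n-1$ and $\Gamma\ge2(n-1)$. A protocol of dimension $m$ with sensitivity $L$ and noise gain $\Gamma$ on $\mathbb G(n,\varepsilon)$*
$$\text{exists if }\ L\Gamma\ge3m(n-1)^2\varepsilon^{-1/m},\qquad\text{and does not exist if }\ L\Gamma<\varepsilon^{-1/m}/88.$$

*b) The least dimension permitting ISS with one gain $\gamma\in\mathcal K$ on all $n$-node networks with weights in $(0,1]$ lies between $n/2-2$ and $n-1$. So does the least dimension of a continuous protocol satisfying (9) with common constants on these networks.*

*Proof.* a) Nonexistence is (6). For existence, put $A=L/h\ge1$ and run (11), multiplying messages by $A$ before sending and dividing by $A$ on receipt. The sensitivity is $Ah=L$, and the effective channel noise is $v/A$. By (13), the noise gain is at most $\max\{2h,\Gamma_m/A\}\le\Gamma$.

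b) The lower bounds are Theorem 2. The upper bounds follow from Theorem 4, since (12) is continuous and has dimension $n-1$. ∎

The same exponent governs convergence time within a natural class. Call a protocol *nonexpansive* if
$$|f_i(z,y,w)-f_i(z',y',w')|\le\max\{|z-z'|,|y-y'|\}+|w-w'|,$$
where $y$ and $w$ collect the received messages and measured weights. Protocols (1), (11) and (12) are nonexpansive.

**Corollary 1.** *Let $n\ge2m+5$ and $0<\varepsilon\le1/2$, and consider an anonymous nonexpansive protocol of dimension $m$. Suppose that on each network of $\mathbb G(n,\varepsilon)$ it has a fixed point $z^*$ with correct estimates, and that all noise-free trajectories of (2) obey $|z(T)-z^*|\le\frac12|z(0)-z^*|$. If the messages in $z^*$ are $L$-Lipschitz in the weights, with $L\ge1$, then*
$$LT\ge\varepsilon^{-1/m}/176.$$
*The multiscale protocol achieves $L=h$ and $T=\lceil7mh\varepsilon^{-1/m}\rceil$.*

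*Proof.* The fixed point $z^*$ is unique, so Definition 3a) holds. Let $z$ be a fixed point under constant noise, and put $\eta=|u|+|v|$. By nonexpansiveness and induction, the noise-free trajectory from $z$ is within $k\eta$ of $z$ at time $k$. Hence $|z-z^*|\le T\eta+\frac12|z-z^*|$. The noise gain is therefore at most $2T$, and (6) applies. The last claim is Theorem 3 with $B=1$. ∎

## 4 Example

Return to the two nodes of Section 1, each joined to the source by an edge of weight 1 and to each other by an edge of weight $\varepsilon=10^{-6}$. Take zero initial states and synchronous updates.

Protocol (1) gives $\hat d_i(k)=\min\{1,k\varepsilon\}$ and needs $10^6$ steps. For (11) with $m=3$ we have $h=2$ and $q=10^{-2}$. The first scale reaches 1 after 100 steps, when the second is at least $0.98$. The second reaches 1 within 200 further steps, and the third within 200 more. So the estimate is exact after at most 500 steps.

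Now add the constant error $-10^{-6}$ to every number sent over the light edge. Protocol (1) stays at zero, with error 1. In (11) the first two scales still converge, and the floor holds the final error at $hq^2=2\times10^{-4}$.

## 5 Conclusion

For anonymous shortest path protocols with a steady state, each additional transmitted number has a precise value. On networks with at least $2m+5$ nodes, the best product of noise gain and sensitivity grows as the $m$-th root of the weight ratio. Removing the dependence on the weights takes a message dimension linear in the network size. In both regimes, extensions of biased min-consensus achieve the optimal order under bounded delays and asynchrony.

Two questions remain. One is the factor of two between the bounds of Theorem 5b). The other is the effect of node identifiers or link labels, which destroy the symmetry (P3) on which our lower bound rests.

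## Appendix

**Proof of Lemma 1.** Taking $z(0)=z^*$ and zero noise in (3) shows that $z^*$ is a fixed point. Any fixed point $z$ under constant noise is a constant trajectory, so letting $k\to\infty$ in (3) gives
$$|z-z^*|\le\gamma(|u|+|v|).$$
This proves c) of Definition 3, and shows that $z^*$ is the only noise-free fixed point. By Assumption 1, isomorphisms carry fixed points to fixed points, which proves a). Finally, $z^*(\mathcal G')$ is a fixed point on $\mathcal G$ under $u=w'-w$ and $v=0$, which proves b). ∎

**Proof of Lemma 2.** In $\mathcal H_j$, every edge leaving $\mathcal A_j$ goes to some $b_i$ with $-1\le i<j$. Its weight is $\varepsilon+P_j-P_i\ge\varepsilon+s_j^+$. This gives the lower bound for $\mathcal A_j$, and the argument for $\mathcal B_j$ is symmetric.

Call a path *descending* if the level decreases along each edge. We claim that in $\mathcal G_\theta$, for $0\le l\le m$, the nodes $a_l$ and $b_l$ have descending paths to $o$ of lengths at most $s_l^++(l+1)\varepsilon$ and $s_l^-+(l+1)\varepsilon$, respectively.

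For $l=0$, use the edges to $o$. For $l\ge1$ it suffices by symmetry to treat $a_l$. At least one of $s_{l-1}^-$ and $s_{l-1}^+$ is zero.

- If $s_{l-1}^-=0$, take the edge to $b_{l-1}$, of weight $\varepsilon+s_l^+$. Continue along the path from $b_{l-1}$, whose length is at most $l\varepsilon$.
- If $s_{l-1}^+=0$, the path from $a_{l-1}$ has length at most $l\varepsilon$. Its second node is some $b_i$ with $i<l-1$. Replace its first node by $a_l$. By (4), this gives a descending path that is longer by exactly $s_l^+$.

This proves the claim. Descending paths from level $j$ are present in $\mathcal H_j$ with unchanged weights. Moreover, in $\mathcal H_j$ every node of $\mathcal A_j$ has the same weighted edges to levels below $j$ as $a_j$, and likewise for $\mathcal B_j$. The upper bounds follow. ∎

**Proof of Lemma 3.** For each scale $l$, fix a forest of shortest paths to $S$ for the weights $w^l$. Let $i\notin S$ hold an updated state at time $k$, and let $j$ be its parent in that forest. By (10) and (11),
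$$e_i^l(k)\le\max\{e_i^{l-1}(k),\;e_j^l(k')+\eta\}$$
for some $k'\in[k-B,k-1]$.

Trace the error back by always following the larger term. Each step either lowers the scale at no cost, or moves to a parent at cost $\eta$ and goes back at most $B$ time steps. There are at most $h$ moves at each scale, hence at most $mh$ in all.

The trace ends at scale 0, at an updated source, or at an initial state. The error there is zero in the first two cases and at most $E_0$ in the third. The third case cannot occur if $k\ge(mh+1)B$. ∎

**Proof of Lemma 4.** The bounds are immediate for initial states and updated sources. For an updated state of $i\notin S$, (10) and (11) give
$$e_i^l(k)\ge e_i^{l-1}(k)-hq^{l-1}, \tag{16}$$
and, for some neighbor $j$ and some $k'\in[k-B,k-1]$,
$$x_i^l(k)\ge x_j^l(k')+w_{ij}^l-\eta. \tag{17}$$
Let $l_*$ be the largest $l\in\{1,\dots,m\}$ with $q^l\ge2\eta$, or $l_*=0$ if there is none.

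*Scales $1\le l\le l_*$.* Applying (17) $r$ times yields a walk from $i$ to a node $i_r$, read at a time $k_r\in[k-rB,k-r]$. Erasing its cycles leaves a path with at most $h$ edges and with $w^l$-length at least $d_i^l-d_{i_r}^l$. At least $(r-h)^+$ edges are erased, and each contributes at least $q^l-\eta\ge q^l/2$. Therefore
$$e_i^l(k)\ge e_{i_r}^l(k_r)-h\eta+(r-h)^+q^l/2. \tag{18}$$
Continuing until an updated source or an initial state is reached gives
$$e_i^l(k)\ge-E_0-h\eta\qquad\text{for all }k. \tag{19}$$

Put $R=h+\lceil4h/q\rceil$ and $t_l=(1+lR)B$. We show by induction on $l\le l_*$ that
$$e_i^l(k)\ge-h\eta\qquad\text{for }k\ge t_l. \tag{20}$$
Both (19) and (20) are trivial for $l=0$. Let $l\ge1$ and $k\ge t_l$, and stop the walk at a source or after $R$ edges. All times met are at least $t_{l-1}\ge B$, so all states met are updated.

If the walk stops at a source, (18) gives (20). Otherwise (16) and the induction hypothesis give
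$$e_{i_R}^l(k_R)\ge-h\eta-hq^{l-1}\ge-2hq^{l-1}.$$
Since $(R-h)q^l/2\ge2hq^{l-1}$, (18) again gives (20).

*Scales $l>l_*$.* Here $q^{l_*+1}<2\eta$. Repeated use of (16) yields
$$e_i^l(k)\ge e_i^{l_*}(k)-mhq^{l_*}\ge e_i^{l_*}(k)-2mh\eta/q. \tag{21}$$

The lemma follows from (19)–(21), because $h+2mh/q\le3mh/q$, and $R\le6h/q$ gives $t_m\le7mhB/q$. ∎
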